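# Strong Convergence of Two Hybrid Extragradient Methods for Equilibrium and Fixed Point Problems in Metric Spaces of Opial Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two shrinking projection methods with linesearches that find a common solution of an equilibrium problem and a fixed point problem on a geodesic subset of a metric space. The geometric hypotheses are metric forms of weak compactness and of the Opial and Kadec–Klee properties. They hold in uniformly convex Banach spaces with Opial's property, in Hadamard spaces, in complete CAT(κ) spaces of small diameter, in $\ell_1$, and in the Wasserstein spaces over $\mathbb R^d$.

The equilibrium function is convex in its second variable, has suitably closed zero sublevel sets, and is continuous in each variable uniformly on bounded sets of the other. The mapping satisfies a strong closedness condition, has a quasi-nonexpansive relaxation, and fixes some Minty solution. For pseudomonotone problems, the first method converges strongly to the nearest common solution whenever that point is unique. On separable sets, the second converges strongly to a common solution without pseudomonotonicity or uniqueness. The projection subproblems are nonconvex in general.

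We also prove that some geometric hypothesis of this kind is needed. In $L_p(0,1)$, $1<p<\infty$, $p\ne2$, no method that accesses the mapping through its values solves all consistent problems formed by a nonexpansive mapping and a monotone Lipschitz variational inequality, even in the weak topology. For $\ell_p$-sums of copies of a uniformly convex space, $1<p<\infty$, such methods exist exactly when Opial's property holds.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 46B20, 90C33.

*Key words.* Equilibrium problem, fixed point problem, shrinking projection method, extragradient method, Opial property, Wasserstein space.

## 1. Introduction

Let $(X,d)$ be a metric space and let $C$ be a nonempty subset of $X$. For all $x,y\in C$ we suppose given a constant speed geodesic $t\mapsto(1-t)x\oplus ty$, $t\in[0,1]$, which joins $x$ to $y$ in $C$. Convexity always refers to these geodesics, and in a normed space they are the line segments. For $f:C\times C\to\mathbb R$ and $S:C\to C$, put
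$$E(f)=\{x\in C\mid f(x,y)\ge0\ \text{ for all } y\in C\},\qquad \Omega=\operatorname{Fix}(S)\cap E(f).$$
We look for a sequence that converges strongly, that is, in the metric, to a point of $\Omega$. Preferably this point should be the one nearest to a given $x_0\in X$.

When $C$ is a closed convex subset of a Hilbert space and $\Omega\neq\emptyset$, Strodiot, Nguyen and Vuong [20, Theorem 3.7] construct such a sequence under the following hypotheses:

- **(H1)** $f(x,x)=0$, $f(x,\cdot)$ is convex and subdifferentiable, and $f$ is jointly weakly continuous on an open convex set containing $C$;
- **(H2)** $f$ is pseudomonotone on $E(f)$: $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in E(f)$;
- **(H3)** $I-S$ is demiclosed at zero and, for some $\xi\in[0,1)$,
$$d(Sx,x^*)^2\le d(x,x^*)^2+\xi\, d(x,Sx)^2\qquad(x\in C,\ x^*\in \operatorname{Fix}(S)).\tag{1}$$

They obtain a point $t_n$ from $x_n$ by an extragradient step with a linesearch [23] and a relaxed application of $S$. They then apply the shrinking projection step of Takahashi, Takeuchi and Kubota [21]:
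$$C_{n+1}=\{z\in C_n\mid d(t_n,z)\le d(x_n,z)\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{2}$$

Later work in Hilbert spaces has weakened the conditions on $f$. For the equilibrium problem alone, (H2) is replaced in [4, 5, 19] by the existence of a Minty solution, and Dinh, Thanh, Tuyen and Chen [6] also dispense with joint weak continuity.

Outside Hilbert spaces, the difficulty is that the sets in (2) need not be convex. Kimura [12] and Kimura and Satô [13] treat geodesic spaces in which they are convex. In Banach spaces, Takahashi and Zembayashi [22] recover convexity by working with relatively nonexpansive mappings, a different class from the one in (1). Matsushita and Takahashi [15] treat nonexpansive mappings, but each of their iterations uses the closed convex hull of a whole set of approximate fixed points.

For pseudomonotone equilibrium problems in Hadamard spaces, strongly convergent regularized proximal and extragradient methods are studied in [11] and [9]. In quadratic Wasserstein spaces, Naldi and Savaré [16] establish an Opial property and deduce weak convergence theorems.

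Our aim is a strong convergence theorem that uses no linear structure, curvature bound or uniform convexity. We keep the nonconvex sets in (2) and change the point at which the cut is computed. This point, called a *probe*, is the coarsest approximation of $x_n$ that lies away from all earlier probes. The probes then approach, in the metric, every generalized weak cluster point of the iterates. The conditions on $C$, $f$ and $S$ are stated in Sections 2 and 3, and they are satisfied in the setting of [20]. Our results are as follows.

1. Under these conditions, the iterates of Algorithm 1 form a relatively compact set and all their cluster points lie in $\Omega$. Under (H2) they converge to the nearest point of $\Omega$ whenever it is unique. Uniqueness is automatic in uniformly convex Banach spaces with Opial's property, in Hadamard spaces, and in complete CAT(κ) spaces of diameter less than $\pi/(2\sqrt\kappa)$ (Theorem 3.5).
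2. If $C$ is also separable, Algorithm 2 converges strongly to a point of $\Omega$ with no uniqueness assumption. This is relevant in $\ell_1$ and in Wasserstein spaces (Theorem 3.8).
3. In $L_p(0,1)$ with $1<p<\infty$ and $p\ne2$, no method based on values of $S$ solves all problems satisfying (H1)–(H3), even if it is randomized (Theorem 4.2). Among the spaces $\ell_p(Y)$ with $Y$ uniformly convex and $1<p<\infty$, Opial's property is the exact dividing line (Corollary 4.3).

We do not claim the weakening of (H1)–(H3) within Hilbert spaces as the contribution. What is new, to our knowledge, is the probing rule, the range of spaces it reaches, and the impossibility theorem. Cuts by sublevel sets of $f$ go back to Iusem and Sosa [10], and the use of asymptotic centers to locate fixed points is due to Edelstein [7] and Lim [14].

Section 2 introduces the geometric conditions and verifies them in the spaces named above. Section 3 contains the two algorithms and their analysis. Section 4 turns to variational inequalities in Banach spaces and proves the negative result.

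## 2. Preliminaries

We use a slightly strengthened form of Lim's Δ-convergence [14].

**Definition 2.1.** A point $\bar u\in X$ is the *center* of a sequence $\{u_k\}$ if $\rho=\lim_k d(u_k,\bar u)$ exists in $\mathbb R$ and
$$\inf\Big\{\liminf_k d(u_k,y)\ \Big|\ y\in X,\ d(y,\bar u)\ge\varepsilon\Big\}>\rho\quad\text{for every }\varepsilon>0.\tag{3}$$
A set is *Δ-closed* if it contains the center of each of its sequences that has one.

A center is unique, and it is the center of every subsequence. The limit of a convergent sequence is its center, so Δ-closed sets are closed. Our conditions on $C$ are the following.

- **(X1)** $C$ is Δ-closed, and every bounded sequence in $C$ has a subsequence with a center.
- **(X2)** If $\{u_k\}\subset C$ has center $\bar u$ and does not converge to $\bar u$, then $d(\bar u,y)<\liminf_k d(u_k,y)$ for every $y\in X$.

By (X2), every sequence in $C$ with center $\bar u$ satisfies
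$$d(\bar u,y)\le\liminf_k d(u_k,y)\qquad(y\in X).\tag{4}$$

We call a uniquely geodesic space *uniformly convex* if for all $R,\varepsilon>0$ there is $\delta>0$ such that the midpoint $m$ of $x$ and $y$ satisfies
$$d(m,z)\le\max\{d(x,z),d(y,z)\}-\delta\tag{5}$$
whenever $d(x,z),d(y,z)\le R$ and $d(x,y)\ge\varepsilon$. Examples are uniformly convex Banach spaces, Hadamard spaces, and complete CAT(κ) spaces with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$ [1, 17]. In these examples balls are convex and midpoints depend continuously on the endpoints.

**Lemma 2.2.** *Let $X$ be uniformly convex. If $d(u_k,\bar u)\to\rho<\infty$ and*
$$\liminf_k d(u_k,y)\ge\rho\quad\text{for all }y\in X,\tag{6}$$
*then $\bar u$ is the center of $\{u_k\}$.*

*Proof.* Let $d(y,\bar u)\ge\varepsilon$ and $r=\liminf_k d(u_k,y)$, so that $r\ge\rho$. Let $\delta$ correspond to $R=\rho+1$ and $\varepsilon$ in (5). If $r<\rho+1$, the midpoint $m$ of $y$ and $\bar u$ satisfies $\rho\le\liminf_k d(u_k,m)\le r-\delta$. Hence $r\ge\rho+\min\{1,\delta\}$ in all cases. ∎

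A Banach space has *Opial's property* if $u_k\rightharpoonup u$ implies $\liminf_k\|u_k-y\|\ge\liminf_k\|u_k-u\|$ for all $y$. In uniformly convex spaces, Lemma 2.2 shows that this is equivalent to the strict inequality for $y\neq u$ used in [18]. Hilbert spaces and the spaces $\ell_p$, $1<p<\infty$, have this property.

The space $L_p(0,1)$ with $1<p<\infty$ and $p\ne2$ does not have it [18]. To see this, take independent functions $u_k$ equal to $2$ with probability $1/3$ and to $-1$ otherwise. They converge weakly to $0$. For constant functions $c$, the quantity $\|u_k-c\|^p$ does not depend on $k$ and has a nonzero derivative at $c=0$.

**Proposition 2.3.** *Conditions (X1) and (X2) hold for every Δ-closed subset $C$ of each of the following spaces:*

1. *a uniformly convex Banach space with Opial's property;*
2. *a Hadamard space, or a complete CAT(κ) space with $\kappa>0$ and diameter less than $\pi/(2\sqrt\kappa)$;*
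3. *the space $\ell_1$;*
4. *the Wasserstein space $(\mathcal P_p(Z),W_p)$, where $1\le p<\infty$ and $Z$ is a metric space with compact closed balls.*

*In cases 1 and 2, closed convex sets are Δ-closed. In cases 3 and 4, a set is Δ-closed if it contains the coordinatewise, respectively narrow, limits of its bounded sequences.*

*Proof. Cases 1 and 2.* Every bounded sequence has a subsequence satisfying (6) at a point $\bar u$ of its closed convex hull. In case 1 we take a weak limit. In case 2 we use the known fact [1, Chapter 3], [8] that some subsequence Δ-converges to a point $\bar u$ of its closed convex hull. This means that $\bar u$ minimizes $\limsup_k d(u_k,\cdot)$ along every further subsequence, which gives (6) once we arrange that $d(u_k,\bar u)$ converges. By Lemma 2.2, $\bar u$ is a center. This proves (X1), and uniqueness of centers shows that closed convex sets are Δ-closed.

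Now let $\{u_k\}$ have center $\bar u$ with $\rho>0$, and let $m_k$ be the midpoint of $\bar u$ and $u_k$. Then $d(m_k,\bar u)\to\rho/2$ and $d(m_k,y)\ge d(u_k,y)-d(u_k,\bar u)/2$ for all $y$. Thus $\bar u$ is also the center of $\{m_k\}$. Fix $y\in X$. Since closed balls are Δ-closed, (5) yields $\delta>0$ with
$$d(\bar u,y)\le\liminf_k d(m_k,y)\le\max\Big\{d(\bar u,y),\liminf_k d(u_k,y)\Big\}-\delta.$$
This proves (X2).

*Cases 3 and 4.* We show that every bounded sequence has a subsequence converging coordinatewise, respectively narrowly, to some $\bar u$ such that $\rho=\lim_k d(u_k,\bar u)$ exists and
$$\liminf_k d(u_k,y)^p\ge\rho^p+d(\bar u,y)^p\qquad(y\in X),\tag{7}$$
where $p=1$ in case 3. Inequality (7) makes $\bar u$ a center, which gives (X1) and the statement about Δ-closed sets. For (X2), first pass to a subsequence realizing the lower limit in question, and then apply (7) and uniqueness of centers.

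In $\ell_1$, bounded coordinatewise convergence gives $\|u_k-y\|-\|u_k-\bar u\|\to\|\bar u-y\|$ by dominated convergence. This proves (7).

In case 4 the inequality is known for $p=2$ over Hilbert spaces [16], and we include a proof for our setting. Fix $o\in Z$. A bounded sequence $\{\mu_k\}$ is tight. Along a subsequence it therefore converges narrowly to some $\mu\in\mathcal P_p(Z)$, and
$$\int d_Z(a,o)^p\,d\mu_k(a)\to\int d_Z(a,o)^p\,d\mu(a)+A\quad\text{for some }A\ge0.$$
Let $\nu\in\mathcal P_p(Z)$, and let $\pi_k$ be couplings of $\mu_k$ and $\nu$ that converge narrowly to $\pi$. Put $h(a,b)=d_Z(a,b)^p-d_Z(a,o)^p$. For each $\eta>0$ there is $c_\eta$ with
$$|h(a,b)|\le\eta\, d_Z(a,o)^p+c_\eta\, d_Z(b,o)^p.$$
The first marginals have bounded $p$-th moments and the second marginal is fixed, so $h$ is uniformly integrable with respect to $\{\pi_k\}$. Consequently
$$\int d_Z^p\,d\pi_k\to\int d_Z^p\,d\pi+A.$$
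Applying this to narrowly convergent subsequences of optimal couplings gives $\liminf_kW_p(\mu_k,\nu)^p\ge W_p(\mu,\nu)^p+A$. For $\nu=\mu$, Skorokhod's representation theorem provides couplings that converge to the diagonal coupling, so $\limsup_kW_p(\mu_k,\mu)^p\le A$. Hence $\rho^p=A$, and (7) follows. ∎

## 3. The shrinking projection method with probes and linesearches

Throughout this section $C$ satisfies (X1) and (X2). We write $L(x)=\{y\in C\mid f(x,y)\le0\}$ and impose the following conditions.

- **(F1)** For every $x\in C$, $f(x,x)=0$, $f(x,\cdot)$ is convex, and $L(x)$ is Δ-closed.
- **(F2)** For every $x\in C$ and every bounded set $B\subset C$,
$$\sup_{y\in B}\big(|f(x',y)-f(x,y)|+|f(y,x')-f(y,x)|\big)\to0\quad\text{as }x'\to x\text{ in }C.$$
- **(S1)** For some $\beta\in[0,1)$, the mapping $Tx=\beta x\oplus(1-\beta)Sx$ satisfies $d(Tx,x^*)\le d(x,x^*)$ for all $x\in C$ and $x^*\in\operatorname{Fix}(S)$.
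- **(S2)** If $u_k\to u$ and $Su_k\to u$, then $Su=u$.
- **(M)** The set $M=\{x^*\in\operatorname{Fix}(S)\mid f(y,x^*)\le0\text{ for all }y\in C\}$ is nonempty.

Condition (F2) implies that $f$ is jointly continuous. In cases 1 and 2 of Proposition 2.3, the Δ-closedness of $L(x)$ therefore follows from convexity. Under (H2) we have $\Omega\subset M$, so (M) then holds as soon as $\Omega\ne\emptyset$.

The probes are built from nonempty compact sets $K_1\subset K_2\subset\dots\subset C$, where $K_k$ may depend on $x_1,\dots,x_k$. We require:

- **(K)** The closure of $\bigcup_kK_k$ is Δ-closed and contains $x_n$ for every $n\geq1$.

If $C$ is separable, any increasing sequence of compact sets with dense union satisfies (K). In cases 1 and 2 of Proposition 2.3, separability is not needed. There one can form $K_k$ from $\{x_1,\dots,x_k\}$ by adjoining all midpoints $k$ times in succession, since the closure of the union is then convex. In case 1, the convex hull of $x_1,\dots,x_k$ also works.

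**ALGORITHM 1**

**Step 0.** Fix $\alpha,\gamma\in(0,1)$, $\lambda\in(0,1]$, $\{\lambda_n\}\subset[\lambda,1]$, and positive numbers $\varepsilon_n\to0$.

**Step 1.** Take $x_0\in X$ and $x_1\in C$. Put $C_1=C$ and $n=1$.

**Step 2.** For $k\le n$, let $b_{n,k}$ be a point of $K_k$ nearest to $x_n$. Find the least $k\le n$ such that $d(b_{n,k},q_i)>1/k$ for all $1\le i<n$, and put $q_n=b_{n,k}$. If there is no such $k$, put $q_n=x_n$.

**Step 3.** Let $v_n=\inf_{y\in C}\{\lambda_nf(q_n,y)+\frac12d(q_n,y)^2\}$. If $v_n=0$, put $y_n=q_n$. Otherwise choose $y_n\in C$ with
$$\lambda_nf(q_n,y_n)+\tfrac12d(q_n,y_n)^2\le \tfrac12v_n.$$

**Step 4.** Let $m\ge0$ be the least integer for which $z_{n,m}=(1-\gamma^m)q_n\oplus\gamma^my_n$ satisfies
$$f(z_{n,m},q_n)-f(z_{n,m},y_n)\ge-\alpha f(q_n,y_n).\tag{8}$$
Put $\gamma_n=\gamma^m$ and $z_n=z_{n,m}$.

**Step 5.** Put $t_n=Tq_n$ and
$$C_{n+1}=\{z\in C_n\mid f(z_n,z)\le0,\ d(t_n,z)\le d(q_n,z)\}.$$

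**Step 6.** Choose $x_{n+1}\in C_{n+1}$ with $d(x_0,x_{n+1})\le d(x_0,C_{n+1})+\varepsilon_n$.

**Step 7.** Increase $n$ by one and return to Step 2.

Each iteration uses one proximal subproblem, one linesearch and one value of $S$. In a Hilbert space, Step 6 is a convex program. In general it is a nonconvex problem, to be solved globally within $\varepsilon_n$.

**Proposition 3.1.** *Algorithm 1 is well defined, and the set $D=\operatorname{Fix}(S)\cap\bigcap_iL(z_i)$ satisfies $M\subset D\subset C_n$ for all $n$.*

*Proof.* Let $\bar x\in C$. By continuity there is $\delta>0$ such that $f(q,y)\ge-1$ whenever $d(q,\bar x)\le\delta$ and $d(q,y)\le\delta$. Convexity along the geodesic from $q$ to $y$, together with $f(q,q)=0$, gives
$$f(q,y)\ge-1-d(q,y)/\delta\qquad(q,y\in C,\ d(q,\bar x)\le\delta).\tag{9}$$
Taking $\bar x=q_n$ shows that $-\infty<v_n\le0$, so $y_n$ exists.

If $v_n=0$, then (8) holds with $m=0$. Otherwise $f(q_n,y_n)<0$, and the left side of (8) tends to $-f(q_n,y_n)$ as $m\to\infty$. Since $\alpha<1$, the linesearch terminates.

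By (S1), every fixed point of $S$ satisfies the second inequality in Step 5. Hence $M\subset C_n$ for all $n$, so Step 6 can be carried out, and $M\subset D\subset C_n$. ∎

The next three results use nothing about Step 6 except that $x_{n+1}\in C_{n+1}$. The first says that a point outside $E(f)$ is cut off by every probe close enough to it.

**Lemma 3.2.** *Every $\bar x\in C\setminus E(f)$ has a neighborhood $V$ such that $q_n\in V$ implies $f(z_n,\bar x)>0$.*

*Proof.* Take $u\in C$ with $f(\bar x,u)<0$. For small $t>0$, the point $w=(1-t)\bar x\oplus tu$ satisfies
$$\lambda f(\bar x,w)+\tfrac12d(\bar x,w)^2\le\lambda tf(\bar x,u)+\tfrac12t^2d(\bar x,u)^2<0.$$
Fix such a $w$. Choose $\theta,\delta>0$ so that (9) holds and $\lambda f(q,w)+\frac12d(q,w)^2\le-2\theta$ whenever $d(q,\bar x)\le\delta$.

Suppose that $d(q_n,\bar x)\le\delta$. Since $f(q_n,w)<0$ and $\lambda_n\ge\lambda$, we have $v_n\le-2\theta$. Step 3, (9) and $\lambda_n\le1$ then give
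$$f(q_n,y_n)\le-\theta,\qquad \tfrac12d(q_n,y_n)^2\le1+d(q_n,y_n)/\delta.$$
In particular $d(q_n,y_n)\le R$ for a constant $R$ that depends only on $\delta$. The points $q_n$, $y_n$ and $z_{n,m}$ thus lie in $B=\{y\in C\mid d(y,\bar x)\le R+\delta\}$.

By (F2) there is $\eta\in(0,\delta]$ such that $|f(z,y)-f(z',y)|\le(1-\alpha)\theta/2$ for all $y\in B$ and all $z,z'\in C$ within $2\eta$ of $\bar x$. Fix an integer $m_0\ge0$ with $\gamma^{m_0}R\le\eta$. If $d(q_n,\bar x)\le\eta$, then $z=z_{n,m_0}$ is within $2\eta$ of $\bar x$, and so
$$f(z,q_n)-f(z,y_n)\ge-f(q_n,y_n)-(1-\alpha)\theta\ge-\alpha f(q_n,y_n).$$
Therefore $\gamma_n\ge\gamma^{m_0}$.

Convexity gives $0=f(z_n,z_n)\le(1-\gamma_n)f(z_n,q_n)+\gamma_nf(z_n,y_n)$. With (8) we obtain
$$f(z_n,q_n)\ge\gamma_n\big[f(z_n,q_n)-f(z_n,y_n)\big]\ge\gamma^{m_0}\alpha\theta.$$
By (F2) again, $\sup_{z\in B}|f(z,q_n)-f(z,\bar x)|<\gamma^{m_0}\alpha\theta$ when $q_n$ is close enough to $\bar x$. Then $f(z_n,\bar x)>0$. ∎

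**Lemma 3.3.** *If $\bar x$ is the center of a subsequence $\{x_{n_j}\}$, then $\bar x$ lies in the closure of $Q=\{q_i\mid i\ge1\}$.*

*Proof.* The probes selected with a given index $k$ in Step 2 lie in the compact set $K_k$, and their mutual distances exceed $1/k$. So each index is selected only finitely often.

Fix $k$. For all large $n$, no index less than or equal to $k$ is selected at iteration $n$, and hence $d(b_{n,k},Q)\le1/k$. Let $b_k\in K_k$ be a cluster point of $\{b_{n_j,k}\}_j$, and let $\rho=\lim_jd(x_{n_j},\bar x)$. Then $d(b_k,Q)\le1/k$ and
$$\liminf_jd(x_{n_j},b_k)\le\limsup_jd(x_{n_j},K_k)\le\rho+d(\bar x,K_k).$$
By (K), $d(\bar x,K_k)\to0$. Now (3) forces $b_k\to\bar x$, and so $d(\bar x,Q)=0$. ∎

**Proposition 3.4.** *If $\bar x$ is the center of a subsequence $\{x_{n_j}\}$, then $\bar x\in\Omega\cap D$.*

*Proof.* By (X1), $\bar x\in C$. Let $\rho=\lim_jd(x_{n_j},\bar x)$. By Lemma 3.3 there are indices $i_l$, not necessarily distinct, with $q_{i_l}\to\bar x$.

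For $n>i$ we have $x_n\in C_{i+1}$, so $d(t_i,x_n)\le d(q_i,x_n)$. Therefore
$$\liminf_jd(x_{n_j},t_i)\le\rho+d(q_i,\bar x)\quad\text{for every }i,$$
and (3) gives $t_{i_l}\to\bar x$. Since $d(q_i,t_i)=(1-\beta)d(q_i,Sq_i)$, we also have $Sq_{i_l}\to\bar x$. By (S2), $\bar x\in\operatorname{Fix}(S)$.

For $n>i$, the point $x_n$ lies in the Δ-closed set $L(z_i)$. Hence $f(z_i,\bar x)\le0$ for all $i$, so $\bar x\in D$. As $q_{i_l}\to\bar x$, Lemma 3.2 shows that $\bar x\in E(f)$. ∎

**Theorem 3.5.** *Assume (X1), (X2), (F1), (F2), (S1), (S2), (M) and (K), and let $\{x_n\}$ be generated by Algorithm 1.*

1. *Every subsequence of $\{x_n\}$ has a strongly convergent subsequence. Each limit $\bar x$ belongs to $\Omega$ and satisfies $d(x_0,\bar x)\le d(x_0,M)$.*
2. *Under (H2), each such limit is a point of $\Omega$ nearest to $x_0$. If there is only one nearest point, $\{x_n\}$ converges strongly to it.*
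3. *If $X$ is as in case 1 or 2 of Proposition 2.3, the whole sequence converges strongly to a point of $\Omega$. Under (H2), this point is the unique point of $\Omega$ nearest to $x_0$.*

*Proof. Step 1. Strong cluster points.* By Proposition 3.1 and Step 6 of the algorithm,
$$\limsup_nd(x_0,x_n)\le d(x_0,D)\le d(x_0,M)<\infty.\tag{10}$$
By (X1), every subsequence has a further subsequence $\{x_{n_j}\}$ with a center $\bar x$. Proposition 3.4 gives $\bar x\in\Omega\cap D$, so (10) yields
$$\liminf_jd(x_{n_j},x_0)\le d(x_0,D)\le d(\bar x,x_0).$$
By (X2), $x_{n_j}\to\bar x$. It follows that $d(x_0,\bar x)=d(x_0,D)\le d(x_0,M)$, which proves the first assertion.

*Step 2. The pseudomonotone case.* Under (H2) we have $\Omega\subset M\subset D$. Since $\bar x\in\Omega$ is a nearest point of $D$, it is a nearest point of $\Omega$. If that point is unique, all the limits in Step 1 coincide, and the whole sequence converges.

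*Step 3. The uniformly convex case.* Let $u,u'\in D$ have midpoint $m$. By convexity, $m\in L(z_i)$ for all $i$. By (S1), both $d(Tm,u)$ and $d(Tm,u')$ are at most $d(u,u')/2$. Midpoints are unique, so $Tm=m$ and hence $Sm=m$. Thus $m\in D$.

By (5), $D$ has at most one point nearest to $x_0$, so all the limits in Step 1 coincide. Under (H2), the inclusion $\Omega\subset D$ shows that the limit is also the only nearest point of $\Omega$. ∎

**Remark 3.6.** Theorem 3.5 gives the conclusion of [20, Theorem 3.7], for Algorithm 1, on every problem covered there. Indeed, suppose that $x_k\to x$ and that $\{y_k\}\subset C$ is bounded. Along any weakly convergent subsequence of $\{y_k\}$, both differences in (F2) tend to zero by (H1). So (F2) holds, and then so does (F1). Demiclosedness implies (S2). Finally, in any Hadamard space, (1) gives
$$d(Tx,x^*)^2\le d(x,x^*)^2-(1-\beta)(\beta-\xi)\,d(x,Sx)^2,$$
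so (S1) holds for every $\beta\in[\xi,1)$.

The following example shows that Step 2 cannot be replaced by the classical choice $q_n=x_n$.

**Example 3.7.** Glue countably many half-planes $\{(s,h)_i\mid s\ge0,\ h\in\mathbb R\}$, $i=0,1,\dots$, along the line $s=0$. The result is a Hadamard space $X$. Take $C=X$, $f=0$, $\beta=0$ and $x_0=x_1=(0,0)$. With $a=(10,40)_0$ and $x^*=(0,35)$, define
$$Sx=(1-\tau(x))x^*\oplus\tau(x)a,\qquad \tau(x)=\max\{0,\,1-d(x,x_0)/20\}.$$
This is a contraction with constant $\sqrt{125}/20$ and fixed point $x^*$.

Run the algorithm with $q_n=x_n$ and exact nearest points. Then $t_1=a$, $x_2=(5,20)_0$ and $t_2=x^*$. Write $\sigma=-s$ on the half-plane $i=0$ and $\sigma=s$ on the others. A direct computation gives
$$C_3=\{4h-\sigma\ge85,\ \ \sigma+3h\ge80\}.$$
The points of $C_3$ nearest to $x_0$ are exactly $w_i=(8,24)_i$, $i\ge1$. We have $Sw_i=x^*$ and $d(x^*,w_j)^2=185<256=d(w_i,w_j)^2$ for $j\ne i$. So the cut at $w_i$ removes $w_i$ and no other $w_j$. Whatever nearest points are chosen, the iterates $x_n$, $n\ge3$, are at mutual distance $16$.

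In $\ell_1$ and in Wasserstein spaces there may be several nearest solutions. To obtain convergence of the whole sequence, we select the iterates by a least-index rule of the kind used in priority arguments in computability theory.

Suppose that $\{a_i\}_{i\ge1}\subset C$ is dense in $C$, and fix $\varepsilon>0$. For $i,j\ge1$, let $B_{0,i}$ be the closed ball of radius $i\varepsilon$ about $x_0$, and let $B_{j,i}$ be the closed ball of radius $2^{-j}$ about $a_i$. For each $j\ge0$ the balls $B_{j,i}$ cover $C$. **Algorithm 2** is obtained from Algorithm 1 by using the following step in place of Step 6.

**Step 6bis.** For $j=0,1,\dots,n$ in turn, let $i_j(n)$ be the least index such that
$$C_{n+1}\cap B_{0,i_0(n)}\cap\dots\cap B_{j,i_j(n)}\ne\emptyset.$$
Choose $x_{n+1}$ in the last of these sets.

**Theorem 3.8.** *Under the assumptions of Theorem 3.5, suppose that $C$ is separable. Then the sequence generated by Algorithm 2 converges strongly to a point $\bar x\in\Omega$ with $d(x_0,\bar x)\le d(x_0,M)+\varepsilon$. Under (H2), $d(x_0,\bar x)\le d(x_0,\Omega)+\varepsilon$.*

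*Proof.* Propositions 3.1 and 3.4 remain valid. The sets $C_n$ decrease and contain $M$. Hence $i_0(n)$ is nondecreasing and does not exceed the least $i$ with $i\varepsilon>d(x_0,M)$. It is therefore eventually constant, and $d(x_0,x_n)\le d(x_0,M)+\varepsilon$ for $n\ge2$. By (X1) some subsequence has a center $\bar x$. By Proposition 3.4, $\bar x$ belongs to $\Omega$ and to every $C_n$.

Suppose that $i_0(n),\dots,i_{j-1}(n)$ are constant for $n\ge N$, where $N\geq j$. The corresponding balls contain all but finitely many iterates, so they contain $\bar x$ by (4). For $n\ge N$, the index $i_j(n)$ is then nondecreasing, and it is bounded by any $i$ with $\bar x\in B_{j,i}$. So it is eventually constant as well.

By induction and (4), for each $j\ge1$ a single ball of radius $2^{-j}$ contains $\bar x$ and all but finitely many iterates. Thus $x_n\to\bar x$. The distance estimates follow, the second because $\Omega\subset M$ under (H2). ∎

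As an illustration, take $C=\mathcal P_1(\mathbb R^d)$, with mixtures of measures as geodesics. Let $f(\mu,\nu)=\iint u(a,b)\,d\mu(a)\,d\nu(b)$, where $u$ is bounded, Lipschitz and antisymmetric, and let $S$ be a $W_1$-nonexpansive Markov operator. Then (F1), (F2), (S1), (S2) and (H2) hold. Algorithm 2 therefore converges in $W_1$ to an $S$-invariant optimal mixed strategy of the symmetric zero-sum game defined by $u$, provided that one exists in $C$.

## 4. The particular case of variational inequalities in Banach spaces

Let $C$ be a closed convex subset of a real Banach space $X$, let $F:C\to X^*$, and put $f(x,y)=\langle F(x),y-x\rangle$. We write $\mathrm{VI}(F,C)$ for $E(f)$. Condition (F2) holds when $F$ is norm continuous and bounded on bounded sets, because
$$|f(x',y)-f(x,y)|\le\|F(x')-F(x)\|\,\|y-x'\|+\|F(x)\|\,\|x'-x\|$$
and $|f(y,x')-f(y,x)|\le\|F(y)\|\,\|x'-x\|$. Theorem 3.5 thus gives the following result.

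**Theorem 4.1.** *Let $X$ be uniformly convex with Opial's property. Let $F$ be norm continuous, bounded on bounded sets and pseudomonotone on $\mathrm{VI}(F,C)$. Let $S$ satisfy (S1) and (S2), and suppose that $\operatorname{Fix}(S)\cap\mathrm{VI}(F,C)\ne\emptyset$. Then Algorithm 1, with any choice of sets satisfying (K), converges in norm to the metric projection of $x_0$ onto $\operatorname{Fix}(S)\cap\mathrm{VI}(F,C)$.*

We now show that no change of algorithm allows Opial's property to be simply deleted from this statement.

By a *method* we mean a rule that acts as follows at each step $n$. From a random seed and the values $Sq_1,\dots,Sq_{n-1}$, it chooses a point $q_n$. It then receives $Sq_n$ and outputs a point $x_n$. We assume only that $q_n$ and $x_n$ are Borel random variables for each $S$. The rule may use complete knowledge of $F$ and may solve arbitrary subproblems. Deterministic rules are included. So are rules that stop or use several values of $S$ per iteration, since outputs may be repeated.

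For a Banach space $Y$, let $\ell_p(Y)$ be the space of sequences $x=(x^0,x^1,\dots)$ in $Y$ with $\|x\|^p=\sum_k\|x^k\|^p<\infty$. It is uniformly convex if $Y$ is uniformly convex and $1<p<\infty$ [3]. Splitting $(0,1)$ into countably many intervals shows that $L_p(0,1)$ is isometric to $\ell_p(L_p(0,1))$.

**Theorem 4.2.** *Let $1<p<\infty$ and $X=\ell_p(Y)$, where $Y$ is uniformly convex and does not have Opial's property. In particular, $X$ may be $L_p(0,1)$ with $p\ne2$. There is a monotone Lipschitz operator $F:X\to X^*$, sequentially continuous from the weak to the norm topology, with the following property.*

*For every method there is a nonexpansive mapping $S:X\to X$ with $\operatorname{Fix}(S)\cap\mathrm{VI}(F,X)\ne\emptyset$ for which, with positive probability, $\{x_n\}$ does not converge weakly to a point of this set.*

These problems satisfy (H1)–(H3) with $\xi=0$. The demiclosedness follows from Browder's theorem [2] that $I-S$ is demiclosed for nonexpansive mappings on uniformly convex spaces.

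*Proof. Step 1. Mappings that finitely many values cannot distinguish from zero.* Choose $u_i\rightharpoonup u$ in $Y$ and $y_0\in Y$ with $\lim_i\|u_i-y_0\|<\lim_i\|u_i-u\|$. Every bounded sequence in a uniformly convex Banach space has a Δ-convergent subsequence [14]. By Lemma 2.2 we may therefore assume that $\{u_i\}$ has a center $c$. The choice of $y_0$ shows that $c\ne u$.

Put $e_i=u_i-c$. Since $e_i\rightharpoonup u-c\ne0$, after discarding finitely many terms there is $\varphi\in Y^*$ with $\varphi(e_i)\ge1$ for all $i$. Define
$$R_i(y)=\max\Big\{0,\ 1-\frac{\|y-e_i\|}{\|e_i\|}\Big\}\,e_i\qquad(y\in Y).$$
Each $R_i$ is nonexpansive and fixes both $0$ and $e_i$. The center of $\{e_i\}$ is $0$, so for $y\ne0$ we have $\|y-e_i\|>\|e_i\|$ when $i$ is large. Hence
$$\text{for each }y\in Y,\quad R_i(y)=0\ \text{ for all large }i.\tag{11}$$

We consider mappings of the form $Sx=(x^0,S_1x^1,S_2x^2,\dots)$. Each block $k\ge1$ is either *off*, meaning that $S_k=0$, or *on*, meaning that $S_k(y)=2^{-k}R_{i_k}(2^ky)$ for some index $i_k$. Every such $S$ is a nonexpansive mapping of $X$ into itself.

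*Step 2. The operator $F$.* Put $s(x)=\varphi(x^0)$. For $k\ge1$ define the affine functions
$$g_k(x)=\begin{cases}2^{-k}(1-s(x))-\varphi(x^k),&k\text{ even},\\ 2^{-k}s(x)-\varphi(x^k),&k\text{ odd}.\end{cases}$$
Their linear parts $g_k'$ have norm at most $2\|\varphi\|$. Let
$$F(x)=\sum_{k\ge1}2^{-k}\max\{g_k(x),0\}\,g_k'.$$
This is the derivative of the convex function $G=\sum_k2^{-k-1}\max\{g_k,0\}^2$. It is monotone and Lipschitz, and by dominated convergence it is sequentially weak-to-norm continuous. Since $G$ vanishes at $(0,2^{-1}e_1,2^{-2}e_1,\dots)$,
$$\mathrm{VI}(F,X)=\operatorname{argmin}G=\{x\mid g_k(x)\le0\text{ for all }k\}.$$

For $S$ as in Step 1, the set $\Omega=\operatorname{Fix}(S)\cap\mathrm{VI}(F,X)$ has two properties.

(a) *If all even blocks are on, or all odd blocks are on, then $\Omega\ne\emptyset$.* In the first case take $x^0=0$, $x^k=2^{-k}e_{i_k}$ for even $k\ge2$, and $x^k=0$ for odd $k$. In the second case exchange the parities and choose $x^0$ with $\varphi(x^0)=1$.

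(b) *If an odd block is off, then $s\le0$ on $\Omega$. If an even block is off, then $s\ge1$ on $\Omega$.* Indeed, when block $k$ is off, every fixed point has $x^k=0$.

*Step 3. Construction of $S$.* Fix a method. We define mappings $S^{(n)}$, each with finitely many blocks on, together with a *mode*, which is even or odd. In $S^{(1)}$ all blocks are off, and the initial mode is even.

At stage $n$, run the method for $n$ steps on $S^{(n)}$. This produces random points $q_1,\dots,q_n$ and $x_n$. Let $k$ be the first block that is off and has the parity of the current mode. By (11) we can choose $i_k$ so that the event
$$A_n=\{R_{i_k}(2^kq_j^k)=0\text{ for }j=1,\dots,n\}$$
has probability at least $1-2^{-n}$. Turn on block $k$ with this index to obtain $S^{(n+1)}$. Then update the mode, using the probabilities of the run on $S^{(n)}$:

- an even mode becomes odd if $\mathbb P(s(x_n)<1/3)>2/3$;
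- an odd mode becomes even if $\mathbb P(s(x_n)>2/3)>2/3$;
- otherwise the mode is unchanged.

None of these choices depends on the realization of the seed. Let $S$ be the mapping in which exactly the blocks turned on at some stage are on, with the chosen indices.

On $A_m$, the mappings $S^{(m)}$ and $S^{(m+1)}$ agree at the first $m$ queries, so the two runs coincide for $m$ steps. On $\bigcap_{m\ge n}A_m$, all the mappings $S^{(m)}$ with $m\geq n$ therefore produce the same first $n$ queries and answers, and so does their blockwise limit $S$. Consequently,
$$\text{the outputs }x_n\text{ for }S\text{ and for }S^{(n)}\text{ agree with probability at least }1-2^{1-n}.\tag{12}$$
At least one mode occurs at infinitely many stages, so all blocks of that parity are on in $S$. By (a), $\Omega\ne\emptyset$.

*Step 4. The method fails on $S$.* Suppose that, in the run on $S$, $\{x_n\}$ almost surely converges weakly to a point of $\Omega$. Then $s(x_n)$ converges almost surely to a random variable $\bar s$.

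If the mode is eventually even, some odd block is off. By (b), $\bar s\le0$, so $\mathbb P(s(x_n)<1/3)\to1$. But the mode no longer changes, so (12) bounds this probability by $2/3+2^{1-n}$ for large $n$. This is a contradiction. An eventually odd mode is excluded in the same way.

If the mode changes infinitely often, (12) gives
$$\limsup_n\mathbb P(s(x_n)<1/3)\ge2/3,\qquad\limsup_n\mathbb P(s(x_n)>2/3)\ge2/3.$$
By the reverse Fatou lemma, the disjoint events $\{\bar s\le1/3\}$ and $\{\bar s\ge2/3\}$ each have probability at least $2/3$, which is impossible. ∎

**Corollary 4.3.** *Let $Y$ be uniformly convex, $1<p<\infty$ and $X=\ell_p(Y)$. Given $F:X\to X^*$, call a nonexpansive mapping $S:X\to X$ admissible if $\operatorname{Fix}(S)\cap\mathrm{VI}(F,X)\ne\emptyset$. The following statements are equivalent.*

1. *$Y$ has Opial's property.*
2. *For every monotone Lipschitz $F$ and every $x_0\in X$, some deterministic method converges in norm, for every admissible $S$, to the common solution nearest to $x_0$.*
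3. *For every monotone Lipschitz $F$, some method almost surely converges weakly, for every admissible $S$, to a common solution.*

*Proof.* Statement 2 implies statement 3, and statement 3 implies statement 1 by Theorem 4.2.

Assume statement 1. By Theorem 4.1, it suffices to show that $X$ has Opial's property. Let $u_i\rightharpoonup0$ in $X$, and let $y\in X$ have $y^k=0$ for $k>N$. Pass to a subsequence that realizes $\liminf_i\|u_i-y\|$ and along which $\|u_i\|$, $\|u_i^k\|$ and $\|u_i^k-y^k\|$ converge for $k\le N$. Then
$$\lim_i\|u_i-y\|^p-\lim_i\|u_i\|^p=\sum_{k\le N}\Big(\lim_i\|u_i^k-y^k\|^p-\lim_i\|u_i^k\|^p\Big)\ge0.$$
Such points $y$ are dense in $X$, so Opial's inequality holds for every $y\in X$. ∎

## 5. Conclusion

Computing the cuts at probes extends the strong convergence result of [20] from Hilbert spaces to geodesic sets satisfying (X1) and (X2), under the conditions on $f$ and $S$ listed in Section 3. The same proof covers uniformly convex spaces with Opial's property, Hadamard spaces, small CAT(κ) spaces, $\ell_1$ and Wasserstein spaces. When the nearest solution is not unique and the set is separable, a different selection rule still gives convergence of the whole sequence, with an arbitrarily small loss in the distance to $x_0$. For $1<p<\infty$ and $p\ne2$, the result holds in $\ell_p$, whereas in $L_p(0,1)$ it fails for every method based on values of $S$.

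These results concern convergence and make no claim of efficiency: Steps 6 and 6bis are nonconvex in general, and no rate is proved. We also leave open whether Opial's property is necessary in uniformly convex spaces that are not of the form $\ell_p(Y)$.

## References

1. M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.
2. F. E. Browder, Semicontractive and semiaccretive nonlinear mappings in Banach spaces, *Bull. Amer. Math. Soc.* **74** (1968), 660–665.
3. M. M. Day, Some more uniformly convex spaces, *Bull. Amer. Math. Soc.* **47** (1941), 504–507.
4. L. Deng, R. Hu and Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.
5. B. V. Dinh and D. S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, *J. Comput. Appl. Math.* **302** (2016), 106–117.
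6. B. V. Dinh, T. T. H. Thanh, B. T. Tuyen and J. S. Chen, The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces, *Optim. Lett.* (2026), DOI:10.1007/s11590-026-02328-3.
7. M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.* **78** (1972), 206–208.
8. R. Espínola and A. Fernández-León, CAT(k)-spaces, weak convergence and fixed points, *J. Math. Anal. Appl.* **353** (2009), 410–427.
9. A. N. Iusem and V. Mohebbi, Convergence analysis of the extragradient method for equilibrium problems in Hadamard spaces, *Comput. Appl. Math.* **39** (2020), Article 44.
10. A. N. Iusem and W. Sosa, Iterative algorithms for equilibrium problems, *Optimization* **52** (2003), 301–316.
11. H. Khatibzadeh and V. Mohebbi, Monotone and pseudo-monotone equilibrium problems in Hadamard spaces, arXiv:1611.01829.
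12. Y. Kimura, Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball, *Abstr. Appl. Anal.* (2010), Article 582475.
13. Y. Kimura and K. Satô, Convergence of subsets of a complete geodesic space with curvature bounded above, *Nonlinear Anal.* **75** (2012), 5079–5085.
14. T. C. Lim, Remarks on some fixed point theorems, *Proc. Amer. Math. Soc.* **60** (1976), 179–182.
15. S. Matsushita and W. Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, *Appl. Math. Comput.* **196** (2008), 422–425.
16. E. Naldi and G. Savaré, Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals, *Rend. Lincei Mat. Appl.* **32** (2021), 725–750.
17. S. Ohta, Convexities of metric spaces, *Geom. Dedicata* **125** (2007), 225–250.
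18. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* **73** (1967), 591–597.
19. J. J. Strodiot, P. T. Vuong and T. T. V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, *J. Global Optim.* **64** (2016), 159–178.
20. J. J. Strodiot, V. H. Nguyen and P. T. Vuong, Strong convergence of two hybrid extragradient methods for solving equilibrium and fixed point problems, *Vietnam J. Math.* **40** (2012), 371–389.
21. W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.* **341** (2008), 276–286.
22. W. Takahashi and K. Zembayashi, Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings, *Fixed Point Theory Appl.* (2008), Article 528476.
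23. D. Q. Tran, L. D. Muu and V. H. Nguyen, Extragradient algorithms extended to equilibrium problems, *Optimization* **57** (2008), 749–776.
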